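# Quadratically Many Examples Suffice to Learn Deep Random Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns a random ReLU residual network of width $n$, with branches scaled by $1/\sqrt{\text{depth}}$, from $n^2\,\mathrm{poly}(1/\varepsilon)$ Gaussian examples with noisy scalar labels. Once width and depth exceed $\mathrm{poly}(1/\varepsilon)$, neither the sample size nor the running time depends on the depth. We also prove that $\Omega(n^2\varepsilon^{-c})$ examples are necessary, even with unlimited computation. The algorithm recovers the cumulative weights along the whole network from three moments per neuron.

## 1 Introduction

Deep networks are routinely fitted to data, yet learning them is intractable in the worst case. Networks with random weights are a natural model in which to study this discrepancy, and Daniely, Srebro and Vardi (2023a) asked whether they can be learned efficiently.

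The statistical physics literature raises a sharper question. When the width $n$ is proportional to the input dimension, the weights become statistically recoverable at about $n^2$ examples. Can an efficient algorithm learn a deep network at this sample size? For multilayer perceptrons, Barbier et al. (2025) give evidence that recovering the weights in this regime often takes exponential time, and that depth makes learning harder. For growing depth and sign activations, there are statistical query lower bounds (Das et al., 2019).

We show that the answer is positive for deep residual networks with the usual branch scaling. A polynomial-time algorithm reaches any fixed accuracy from $O(n^2)$ examples, with no logarithmic factor, and this order is optimal. The cost is polynomial in the inverse accuracy and independent of the depth $L$. In particular, the number of examples can be an arbitrarily small fraction of the $n^2L$ parameters.

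The algorithm does not remove layers one at a time. We show that the incoming and outgoing weights of one neuron, followed across depth, determine the solution of an oscillator equation. Its coefficient matrix and initial condition are both moments of the data. Integrating it reveals all depths at once, and an energy estimate keeps errors from accumulating.

Each result is followed by a pointer to its proof in the appendix.

## 2 Related Work

### 2.1 Learning neural networks

*Shallow or structured targets.* Moment methods learn nondegenerate networks with one hidden layer (Janzamin et al., 2015). Positive combinations of ReLUs are learnable in fully polynomial time (Diakonikolas et al., 2026). Li and Yuan (2017) treat one residual layer with small weights. Guarantees for deeper targets assume sparse generative structure (Arora et al., 2014), assume quadratic activations with hierarchically decreasing contributions (Allen-Zhu and Li, 2023), or take time exponential in the network size (Chen et al., 2021).

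*Random targets.* The closest algorithmic result is that of Daniely, Srebro and Vardi (2023b). They learn random perceptrons of constant depth with $n^{\mathrm{poly}(1/\varepsilon)}$ time and examples, by polynomial approximation. Their result holds for any input distribution on the sphere. Ours needs Gaussian inputs and skip connections, but is fully polynomial and allows unbounded depth.

*The quadratic sample regime.* Cui et al. (2023) study deep random targets with linearly many examples, and observe that kernel methods become suboptimal with quadratically many. Maillard et al. (2024) analyze the quadratic regime for one hidden layer with quadratic activation. Barbier et al. (2025) treat fixed depth by the replica method, and ask whether computational gaps obstruct learning there. We know of no published polynomial-time guarantee of arbitrarily small error for dense, deep ReLU targets in this regime.

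### 2.2 Depth limits and other tools

Deep residual networks have diffusion limits (Peluchetti and Favaro, 2020). Hayou and Yang (2023) proved that the discretization error is uniform in the width, and that the neurons converge to independent Gaussian processes. Lemmas 1 and 2 are versions of these two results. The limiting kernels appear in Hayou et al. (2021). Yao et al. (2025) give depth-uniform estimates on the backward pass for smooth activations.

Removing one neuron is the cavity method (Mézard et al., 1987). Lemma 4(c) follows the two-replica argument of Diaconis and Freedman (1984). Our predictor adapts multilevel Picard iteration (E et al., 2019; Hutzenthaler et al., 2022). Pfeffer et al. (2019) study the related problem of recovering a path from low-order iterated integrals.

## 3 Setup and Definitions

Let $\phi$ be the ReLU, and fix any $T>0$. The target is
$$
Y_0=x\in\mathbb R^n,\qquad Y_l=Y_{l-1}+\frac1{\sqrt L}W_l\,\phi(Y_{l-1}),\qquad f(x)=\frac1{\sqrt n}\langle v,\phi(Y_L)\rangle. \tag{1}
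$$
All weights are independent, with $W_l^{ij}\sim\mathcal N(0,T/n)$ and $v_i\sim\mathcal N(0,1)$. Inputs are standard Gaussian.

We write $E_x$ and $\|\cdot\|_p$ for expectations and norms over $x$ alone, and $\mathbb E$ for expectation over all randomness. The Euclidean or Frobenius norm is $|\cdot|$, and $|\cdot|_n=|\cdot|/\sqrt n$. The Gaussian distribution function is $\Phi$. For a scalar function $F$, put
$$
F^{(1)}=E_x[Fx],\qquad F^{(2)}=E_x[F\,(xx^\top-I)].
$$

**Definition 1 (Accurate labels).** Examples $(x,y)$ are drawn independently from a distribution with standard Gaussian $x$-marginal. This distribution may be random and may depend on the weights. Let $\bar y(x)$ be its regression function. The labels are *$\delta$-accurate* if $\mathbb E\|\bar y-f\|_2^2\le\delta$ and $\mathbb Ey^4\le C_0$, for a fixed constant $C_0$.

For example, $f(x)$ plus independent centered noise of bounded fourth moment is $0$-accurate. Constants $c,C>0$ depend only on $T$ and $C_0$, and may change between occurrences.

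**Definition 2 (Weight path).** Set $B_{l/L}=L^{-1/2}\sum_{m\le l}W_m$ and interpolate by independent Brownian bridges. Then $(B_t)_{t\in[0,1]}$ is a matrix Brownian motion whose entries have variance $Tt/n$. Define
$$
dX_t=dB_t\,\phi(X_t),\qquad X_0=x,\qquad b_t=E_xX_t .
$$

The theorems also allow $L=\infty$, in which case $X_1$ replaces $Y_L$.

**Definition 3 (Mean-field coefficients).** Fix an integer $M$, and let $q_0(\rho)=\rho$ on $[0,1]$. Given $q_l$, let $(G,G')$ be centered Gaussian with variances $q_l(1)$ and covariance $q_l(\rho)$. Put
$$
\kappa_l(\rho)=\mathbb E\,\phi(G)\phi(G'),\qquad \chi_l(\rho)=\mathbb P(G>0,G'>0),\qquad q_{l+1}=q_l+\tfrac TM\kappa_l .
$$
With $\vartheta_l=\chi_M\prod_{k=l}^{M-1}(1+T\chi_k/M)$, define
$$
\alpha_l=T\vartheta_l'(0),\qquad \beta_l=T\kappa_{l-1}'(0),\qquad \sigma_l^2=q_l(1)-q_l(0).
$$

Running times count real arithmetic operations, including evaluations of elementary functions and of $\Phi$, and Gaussian draws. Spectral decompositions have cubic cost.

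## 4 Warmup: Polynomial Regression Is Not Enough

Each branch of (1) is small, so one might expect the target to be close to a polynomial of low degree. The degree needed is in fact polynomial in the inverse accuracy.

**Proposition 1 (Hermite tail).** *For every $k\ge1$, all $n\ge n_0(k,T)$ and all finite $L$,*
$$
\mathbb E\inf_{\deg P\le k}\|f-P\|_2^2\ge c\,k^{-3/2}.
$$

The proof is in Appendix F. Polynomial regression therefore needs degree $\Omega(\varepsilon^{-2/3})$, and hence $n^{\Omega(\varepsilon^{-2/3})}$ monomials for large $n$. To avoid this cost, we learn the hidden weights.

## 5 Main Results: Efficient Learning at the Optimal Order of Sample Size

### 5.1 Recovery of the weights

**Theorem 1 (Weight recovery).** *Let $\gamma\in(0,1/2)$ and $\min(n,L)\ge\gamma^{-C}$. There is an algorithm that takes $n^2\gamma^{-C}$ examples with $\gamma^{C}$-accurate labels, runs in time $n^5\gamma^{-C}$, and returns piecewise constant paths $\hat B,\hat b$ with*
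$$
\sup_{t\in[0,1]}\mathbb E\big[\,|\hat B_t-B_t|_n^2+|\hat b_t-b_t|_n^2\,\big]\le\gamma .
$$

The proof is in Appendix C. Since $\mathbb E|B_t-B_s|_n^2=T|t-s|$, the theorem recovers, with small relative error, the sum of the weight matrices over any block of layers much longer than $\gamma L$.

### 5.2 Prediction

**Theorem 2 (Learning).** *Let $\varepsilon\in(0,1/2)$ and $\min(n,L)\ge\varepsilon^{-C}$. There is an algorithm that takes $n^2\varepsilon^{-C}$ examples with $\varepsilon^{C}$-accurate labels, runs in time $n^5\varepsilon^{-C}$, and returns a network $\hat f$ with $n^2\varepsilon^{-C}$ parameters such that*
$$
\mathbb E\|\hat f-f\|_2^2\le\varepsilon .
$$
*The algorithm does not need to know $L$.*

The proof is in Appendix D. No relation between $n$ and $L$ is required. In particular, for $0<\delta\le1$, a sample of size $O(n^{2+\delta})$ gives error $O(\min(n,L)^{-c\delta})$ in polynomial time.

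### 5.3 Optimality

**Theorem 3 (Lower bound).** *Let $\varepsilon\le c$ and $\min(n,L)\ge1/\varepsilon$. Suppose that $y=f(x)+\mathcal N(0,1)$, with independent noise. Any estimator satisfying $\mathbb E\|\hat f-f\|_2^2\le\varepsilon$ needs at least $c\,n^2\varepsilon^{-c}$ examples.*

The proof is in Appendix E. In the range of Theorem 2, the sample complexity is thus $n^2\varepsilon^{-\Theta(1)}$, with or without a constraint on running time.

## 6 The Algorithm

The algorithm has small parameters $\lambda,h$, a threshold $\tau\ge1$, and integers $K\le M$. We take $K$, $M$ and $h^{-1/4}$ to be powers of two. Their values depend only on the accuracy and are fixed in Appendix C.

### 6.1 Probing one neuron

With $I_\tau=[\tau,\tau+1]$, define $\psi_1$ and $\psi_0$ by
$$
\psi_1(s)\Phi'(s)=12(s-\tau-\tfrac12)\mathbf 1_{I_\tau}(s),
$$
$$
\psi_0(s)\Phi'(s)=\mathbf 1_{I_\tau}(s)-\mathbf 1_{I_\tau}(-s)-(\tau+\tfrac12)\psi_1(s)\Phi'(s).
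$$
Both have Gaussian mean zero. For $s\sim\mathcal N(0,1)$ and $|\xi|\le\tau$, direct integration gives
$$
E_s[\psi_1(s)\phi(s+\xi)]=1,\qquad E_s[\psi_0(s)\phi(s+\xi)]=\xi. \tag{2}
$$
The probes use examples in which $|x_j|$ is so large that the skip connections keep neuron $j$ on, or off, at every depth.

**Step 1.** For each $j\in[n]$, let $I^\circ=I-e_je_j^\top$ and $x^\circ=I^\circ x$. Summing over the $N$ examples, compute
$$
\hat u_0=\frac{\sqrt n}N\sum y\,\psi_1(x_j)x^\circ,\qquad
\hat a=\frac{\sqrt n}N\sum y\,\psi_0(x_j)x^\circ,
$$
$$
\hat S=\frac{\sqrt n}N\sum y\,\psi_0(x_j)(x^\circ x^{\circ\top}-I^\circ).
$$

### 6.2 Unrolling the depth

**Step 2.** For each $j$, let $\Pi$ project onto the eigenspaces of $\hat S$ whose eigenvalues exceed $h$ in modulus. Let $\Omega$ invert $\hat S$ on the range of $\Pi$ and vanish on its complement. Starting from $\hat u_0$ and $\hat r_0=0$, compute
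$$
\hat u_l=\hat u_{l-1}-\frac{\alpha_l}M\Omega\hat r_{l-1},\qquad
\hat r_l=\hat r_{l-1}+\frac{\beta_l}M\Omega\hat u_l,\qquad l=1,\dots,M. \tag{3}
$$
For each $l$, choose $0\le k\le l\le k'\le M$ with $k'-k=h^{1/4}M$, and put
$$
\hat m_l=\frac{\langle\hat a,\hat u_k-\hat u_{k'}\rangle}{M^{-1}\sum_{k<i\le k'}\alpha_i}. \tag{4}
$$
Finally, project each $\hat r_l$ and $\hat m_l$ onto the ball of radius $h^{-1/32}$. Let $\hat R_l$ be the matrix with $j$th row $e_j+\hat r_l$. Let $\hat b_t$ be the vector with $j$th entry $\hat m_{\lfloor tM\rfloor}$.

**Step 3.** Put $\hat P_l=\operatorname{diag}(\Phi(\hat b_{l/M}/\sigma_l))\hat R_l$. Writing $P^+=P^\top(PP^\top+\lambda^2I)^{-1}$ and $l_k=kM/K$, return
$$
\hat B_t=\sum_{1\le k\le tK}(\hat R_{l_k}-\hat R_{l_{k-1}})\hat P_{l_{k-1}}^+. \tag{5}
$$

### 6.3 Building a predictor

Inserting $\hat B$ into a $K$-layer residual network is not enough for our purpose, because the worst-case bound on error amplification is $e^{C\sqrt K}$. We instead evaluate the dynamics by a multilevel circuit of depth $O(\log(1/\varepsilon))$, defined in (14), whose amplification is polynomial.

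**Step 4.** Build this circuit from $\hat B$ and $\hat b$. Fit a linear readout of all its hidden units by norm-constrained least squares on fresh examples.

## 7 Conclusion and Limitations

Deep random residual networks can be learned efficiently at the optimal order of sample size, at a cost independent of their depth.

The result has several limitations. The input must be Gaussian and must enter the residual stream directly, so that the neuron basis is known. Both width and depth must be large in terms of $\varepsilon$. The exponents of $1/\varepsilon$ are large and do not match the lower bound, so we do not obtain the Bayes-optimal error at a given ratio $N/n^2$. The predictor does not have the architecture (1). Whether gradient descent achieves a comparable guarantee remains open.

## References

- Z. Allen-Zhu and Y. Li. Backward feature correction: how deep learning performs deep (hierarchical) learning. COLT, 2023.
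- S. Arora, A. Bhaskara, R. Ge and T. Ma. Provable bounds for learning some deep representations. ICML, 2014.
- J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk. Statistical physics of deep learning: optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616, 2025.
- S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- H. Cui, F. Krzakala and L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML, 2023.
- A. Daniely, N. Srebro and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023a.
- A. Daniely, N. Srebro and G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023b.
- A. Das, S. Gollapudi, R. Kumar and R. Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. Annals of Statistics, 1984.
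- I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. Journal of Scientific Computing, 2019.
- S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet and J. Rousseau. Stable ResNet. AISTATS, 2021.
- S. Hayou and G. Yang. Width and depth limits commute in residual networks. ICML, 2023.
- M. Hutzenthaler, T. Kruse and T. A. Nguyen. Multilevel Picard approximations for McKean–Vlasov stochastic differential equations. Journal of Mathematical Analysis and Applications, 2022.
- M. Janzamin, H. Sedghi and A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. Preprint, 2015.
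- Y. Li and Y. Yuan. Convergence analysis of two-layer neural networks with ReLU activation. NeurIPS, 2017.
- A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. NeurIPS, 2024.
- M. Mézard, G. Parisi and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- S. Peluchetti and S. Favaro. Infinitely deep neural networks as diffusion processes. AISTATS, 2020.
- M. Pfeffer, A. Seigal and B. Sturmfels. Learning paths from signature tensors. SIAM Journal on Matrix Analysis and Applications, 2019.
- Z. Yao, R. Wu and T. Gao. Feature learning dynamics in infinite-depth neural networks. arXiv:2512.21075, 2025.

## Appendix A: Review of Standard Tools

**Stochastic integrals.** Include the inputs in the initial $\sigma$-field. If $U$ is adapted, each coordinate of $\int dB\,U$ is a martingale with quadratic variation $T\int|U|_n^2$. This gives the isometry $\mathbb E|\int dB\,U|^2=T\int\mathbb E|U|^2$, which also holds for matrix-valued $U$. For $p\ge2$, the Burkholder–Davis–Gundy inequality gives
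$$
\Big(\mathbb E\Big|\Big(\int_s^t dB\,U\Big)_i\Big|^p\Big)^{2/p}\le C_p\int_s^t(\mathbb E|U_r|_n^p)^{2/p}dr. \tag{6}
$$

**Gaussian analysis.** We use the Poincaré inequality $\operatorname{Var}_xF\le E_x|\nabla F|^2$, Stein's identity $F^{(1)}=E_x\nabla F$, and Bessel's inequality $|F^{(1)}|^2+\frac12|F^{(2)}|^2\le\|F\|_2^2$. In fixed dimension, the Wasserstein distance satisfies $\mathcal W_2^2(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le C|\Sigma-\Sigma'|$.

**Matrices.** An $n\times n$ matrix with independent $\mathcal N(0,s^2/n)$ entries has operator norm at most $3s$, except with probability $e^{-n/2}$. The Schatten $4$-norm satisfies
$$
|AA'|\le\|A\|_{S_4}\|A'\|_{S_4},\qquad \|A\|_{S_4}^2\le\|A\|_{\rm op}|A|.
$$
The vector of singular values is $1$-Lipschitz in Frobenius norm. Applying an odd Lipschitz function to the singular values is Frobenius-Lipschitz with the same constant. Consequently, $\|P^+\|_{\rm op}\le\lambda^{-1}$, the map $P\mapsto P^+$ is $\lambda^{-2}$-Lipschitz, and $P\mapsto|I-PP^+|$ is $\lambda^{-1}$-Lipschitz.

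**Clipping.** Suppose that $\mathbb E|U|^4\le C$ and $\mathbb E\min(1,|\hat U-U|)\le C\delta$, with $\delta\le1$. Projecting $\hat U$ onto the ball of radius $R=\delta^{-1/4}$ gives mean squared error at most $C(R^2\delta+R^{-2})\le C\sqrt\delta$.

## Appendix B: Technical Results

We write $\nu$ for any quantity bounded by $CM^Cn^{-c}$, and $U\approx U'$ when $\mathbb E|U-U'|^2\le\nu$. For matrices we specify the norm. All variables to which we apply this notation have moments of every order bounded by powers of $M$. By Hölder's inequality, $\approx$ is therefore preserved by products and by sums of $M^C$ terms, and it follows from the corresponding bound on any positive moment.

### B.1 Replacing the depth

Let $V_l=B_{l/M}-B_{(l-1)/M}$. The *comparison network* is
$$
H_0=x,\qquad H_l=H_{l-1}+V_l\phi(H_{l-1}),\qquad f_M=n^{-1/2}\langle v,\phi(H_M)\rangle .
$$

**Lemma 1 (Width-uniform discretization).** *The coordinates of $X$ and $H$ have $p$th moments at most $C_p$. Their increments over time $t$, or over $tM$ layers, have $p$th moments at most $C_pt^{p/2}$. Moreover,*
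$$
\mathbb E|H_l-X_{l/M}|_n^2\le C/M,\qquad \mathbb E\|f-f_M\|_2^2\le C(1/M+1/L).
$$

*Proof.* The moment bounds follow from (6) and Gronwall's lemma. By the isometry, $\epsilon_l=\mathbb E|H_l-X_{l/M}|_n^2$ satisfies $\epsilon_l\le\frac CM\sum_{k<l}(\epsilon_k+1/M)$. Hence $\epsilon_l\le C/M$. The target is the case $M=L$, and $v$ is independent of $B$, which gives the last bound. ∎

### B.2 The network with one neuron muted

Fix $j$ and put $\phi^\circ=I^\circ\phi$. Define
$$
H_0^\circ=x^\circ,\qquad H_l^\circ=H^\circ_{l-1}+V_l\phi^\circ(H^\circ_{l-1}),\qquad f^\circ=n^{-1/2}\langle v,\phi^\circ(H^\circ_M)\rangle .
$$
Its gates and backward vectors are
$$
D_l=I^\circ\operatorname{diag}\mathbf 1\{H_l^\circ>0\},\qquad g_M=D_Mv,\qquad g_{l-1}=g_l+D_{l-1}V_l^\top g_l.
$$
By induction, $\phi^\circ(H_l^\circ)$ and $g_l$ have $j$th coordinate zero. They do not depend on $x_j$, on $v_j$, or on row $j$ or column $j$ of any $V_m$.

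Below, $x$ and $x'$ are standard Gaussian inputs with coordinatewise correlation $\rho\in[0,1]$. A prime on a network quantity denotes evaluation at $x'$.

**Lemma 2 (Forward overlaps).** *The process $(H_l,H_l')_l$ can be coupled with $n$ independent Gaussian random walks $(G^i_l,G_l'^i)_l$, having the covariances of Definition 3, so that*
$$
\mathbb E\big[|H_l-G_l|_n^2+|H'_l-G'_l|_n^2\big]\le Cn^{-1/2}.
$$
*The same holds for $H^\circ$. Consequently,*
$$
\tfrac1n\langle\phi^\circ(H_l^\circ),\phi^\circ(H_l^{\circ\prime})\rangle\approx\kappa_l(\rho),\qquad
\tfrac1n\operatorname{tr}D_lD_l'\approx\chi_l(\rho),
$$
*and $\frac1n\sum_i\mathbb P(|H_l^{\circ i}|\le r)\le Cr+Cn^{-c}$ for all $r>0$.*

*Proof.* For $U\in\mathbb R^{n\times2}$, let $\mu_U=\mathcal N(0,U^\top U/n)$. This is the law of $U^\top w/\sqrt n$ for standard Gaussian $w$, so $\mathcal W_2(\mu_U,\mu_{\tilde U})\le|U-\tilde U|_n$.

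Given the past, the $n$ coordinate pairs of the next increment of $(H,H')$ are independent. Each has law $\mu_{(\phi(H),\phi(H'))}$, scaled by $\sqrt{T/M}$. Couple each optimally with an increment of the Gaussian walk.

The empirical second-moment matrix of $(\phi(G),\phi(G'))$ differs from its mean by $Cn^{-1/2}$ in expectation. The differences of increments are conditionally centered. The mean squared coupling error therefore satisfies $\epsilon_l\le\epsilon_{l-1}+\frac CM(\epsilon_{l-1}+n^{-1/2})$, which proves the bound. Muting changes one row of $U$ and one input coordinate, contributing $O(1/n)$.

Each $G_l^i$ has variance at least $1$, hence a bounded density. The consequences follow from Markov's inequality and the independence of the walks. ∎

**Lemma 3 (Backward overlaps).** *We have $\mathbb E|g_l|_n^p\le C_p$ and $\frac1n\langle g_l,g_l'\rangle\approx\vartheta_l(\rho)$. Also $\mathbb E\|\nabla H_l\|_{S_4}^4\le Cn$.*

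*Proof.* Fix $l$. Put $J_m=(I+V_mD_{m-1})\cdots(I+V_{l+1}D_l)$, so that $g_l=J_M^\top D_Mv$. Applying (6) to the columns of $J_m$ bounds all moments of $|J_m|_n$. Since $v$ is independent and Gaussian, the same holds for $|g_l|_n$.

Let $Q_m=J_mJ_m'^\top$. Expanding one step gives
$$
Q_m=Q_{m-1}+\frac T{nM}\operatorname{tr}(D_{m-1}Q_{m-1}D'_{m-1})\,I+\Xi_m .
$$
Here $\Xi_m$ is the sum of $VDQ$, $QD'V^\top$ and the centered part of $VDQD'V^\top$. It is a martingale difference. Computing Gaussian variances entry by entry gives
$$
\mathbb E|\Xi_m|^2\le\frac CM\mathbb E|Q_{m-1}|^2,\qquad
\mathbb E|\operatorname{diag}\Xi_m|^2\le\frac C{nM}\mathbb E|Q_{m-1}|^2 .
$$
The drift has norm at most $T|Q_{m-1}|/M$, so $\mathbb E|Q_m|^2\le Cn$. This argument applies to any adapted gates in $[0,1]$. Using the unmuted gates and $x=x'$ proves the Schatten bound.

Let $\pi_m=\prod_{k=l}^{m-1}(1+T\chi_k/M)$ and $\epsilon_m=(\mathbb E|\operatorname{diag}Q_m-\pi_m\mathbf 1|_n^2)^{1/2}$. The drift involves only the diagonal of $Q_{m-1}$. Lemma 2 therefore gives
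$$
\epsilon_m\le Cn^{-1/2}+\frac CM\sum_{l\le k<m}(\epsilon_k+\nu),
$$
and hence $\epsilon_m\le\nu$.

Finally, $\langle g_l,g_l'\rangle/n=v^\top D_MQ_MD_M'v/n$. Its variance over $v$ is at most $2|Q_M|^2/n^2$. Its mean over $v$ is $\operatorname{tr}(D_MQ_MD_M')/n\approx\pi_M\chi_M=\vartheta_l$. ∎

The standard Gaussian formulas for the ReLU give
$$
\chi_l=\frac14+\frac1{2\pi}\arcsin\frac{q_l(\rho)}{q_l(1)},\qquad
\kappa_l'=\chi_lq_l',\qquad q_l'=\prod_{k<l}\Big(1+\frac{T\chi_k}M\Big).
$$
We also have $1\le q_l(1)\le e^{T/2}$ and $q_l(1)-q_l(\rho)\ge1-\rho$. Thus the argument of the arcsine stays away from $1$ when $\rho\le1/2$. Differentiating these formulas shows that
$$
c\le\alpha_l,\beta_l\le C,\qquad |\alpha_{l+1}-\alpha_l|+|\beta_{l+1}-\beta_l|\le C/M. \tag{7}
$$
It also shows that each $k\in\{\kappa_l,\ \vartheta_l,\ q_l(\rho)-\rho\}$ satisfies
$$
|k(\rho)-k(0)-k'(0)\rho|\le C\rho^2,\qquad 0\le k(1)-k(\rho)\le C\sqrt{1-\rho}. \tag{8}
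$$

### B.3 Gaussian fields with concentrated overlaps

A *field with kernel $k$* is a random function $\zeta(x)=\langle w,F(x)\rangle$ with the following properties:

- $w$ is a standard Gaussian vector independent of the random function $F$.
- $\mathbb E|F(x)|^p\le C_p$ for every $p$.
- $\langle F(x),F(x')\rangle\approx k(\rho)$ uniformly in $\rho\in[0,1]$, and $k$ satisfies (8).

For a unit vector $e$, let $E_e$ average over the coordinate $\langle x,e\rangle$. Part (b) below says that a field is almost affine along every single direction, with a slope that does not depend on the other coordinates.

**Lemma 4 (Structure of fields).** *A field $\zeta$ with kernel $k$ satisfies:*

*(a)* $|\zeta^{(1)}|^2\approx k'(0)$.

*(b)* $\sup_{|e|=1}\|\zeta-E_e\zeta-\langle\zeta^{(1)},e\rangle\langle x,e\rangle\|_2\approx0$.

*(c)* $E_x\Phi(\zeta)\approx\Phi\big(E_x\zeta/\sqrt{1+k(1)-k(0)}\big)$.

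*Proof.* Let $0<\delta\le1$ and $x_z=\sqrt{1-\delta}\,x+\sqrt\delta\,z$, with $z$ standard Gaussian. Put
$$
\zeta_\delta(x)=E_z\zeta(x_z),\qquad U(x)=E_z[F(x_z)z^\top].
$$
Then $\nabla\zeta_\delta=\sqrt{(1-\delta)/\delta}\;U^\top w$. We first show that, for independent $x,x'$ and uniformly in $\delta$,
$$
\Theta(x,x'):=\langle U(x)^\top w,U(x')^\top w\rangle\approx\delta k'(0). \tag{9}
$$

*The mean over $w$.* Take $z,z'$ with correlation $\theta$, and set $\Gamma(\theta)=E_{z,z'}\langle F(x_z),F(x'_{z'})\rangle$. The two arguments have correlation $\delta\theta$, so $\Gamma(\theta)\approx k(\delta\theta)$.

Hermite expansion in $z,z'$ gives $\Gamma(\theta)=\sum_p\Gamma_p\theta^p$, with $\Gamma_1=\operatorname{tr}U(x)U(x')^\top$. By Cauchy–Schwarz, $\sum_p|\Gamma_p|$ has bounded second moment. Comparing $\Gamma_1$ with $(\Gamma(\theta)-\Gamma(0))/\theta$ and using (8), the root mean square of $\Gamma_1-\delta k'(0)$ is at most $\nu/\theta+C\theta$. Choosing $\theta=n^{-c'}$ for a small $c'$ gives $\Gamma_1\approx\delta k'(0)$.

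*The variance over $w$.* For independent $z,z''$ and any unit $e$,
$$
|U(x)e|^2=E_{z,z''}\big[(\langle F(x_z),F(x_{z''})\rangle-k(1-\delta))\langle z,e\rangle\langle z'',e\rangle\big].
$$
Cauchy–Schwarz bounds this independently of $e$, and gives $\mathbb E\|U(x)\|_{\rm op}^4\le\nu$. The variance of $\Theta$ over $w$ is at most $2\|U(x)\|^2_{\rm op}|U(x')|^2$. Bessel's inequality bounds the moments of $|U(x')|$. This proves (9), and $\delta=1$ gives (a).

*Part (b).* Centering in both $x$ and $x'$ is an orthogonal projection that annihilates constants. Hence
$$
|\operatorname{Cov}_x(U^\top w)|^2\le E_{x,x'}(\Theta-\delta k'(0))^2 .
$$
The expression in (b) is obtained from $\zeta$ by removing its linear part and applying $I-E_e$. Both operations are contractions. By the Poincaré inequality in direction $e$, its norm is at most
$$
\|\zeta-\zeta_\delta\|_2+\delta^{-1/2}\|\operatorname{Cov}_x(U^\top w)\|_{\rm op}^{1/2}.
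$$
Moreover,
$$
\mathbb E\|\zeta-\zeta_\delta\|_2^2\le2\big(k(1)-k(\sqrt{1-\delta})\big)+\nu\le C\sqrt\delta+\nu .
$$
Choosing $\delta=n^{-c'}$ for a small $c'$ proves (b).

*Part (c).* Take independent $x,x'$. Given $F,x,x'$, the triple $(E_x\zeta,\zeta(x),\zeta(x'))$ is centered Gaussian. Its covariance is $\approx$ that of $(m,m+sZ,m+sZ')$. Here $m\sim\mathcal N(0,k(0))$ and $Z,Z'\sim\mathcal N(0,1)$ are independent, and $s^2=k(1)-k(0)$.

The mean squared error in (c) is the expectation of a bounded Lipschitz function of the first triple. The same expectation vanishes for the second triple, because $E_Z\Phi(m+sZ)=\Phi(m/\sqrt{1+s^2})$. The Gaussian Wasserstein bound finishes the proof. ∎

**Lemma 5 (Product and chain rules).** *Let $\zeta,\eta$ be fields with any joint law. Then*
$$
(\zeta\eta)^{(1)}\approx(E_x\zeta)\eta^{(1)}+(E_x\eta)\zeta^{(1)},\qquad
(\zeta\eta)^{(2)}\approx\zeta^{(1)}\eta^{(1)\top}+\eta^{(1)}\zeta^{(1)\top},
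$$
*the latter in operator norm. If $\varphi'=\Phi$, then $\varphi(\zeta)^{(1)}\approx(E_x\Phi(\zeta))\,\zeta^{(1)}$.*

*Proof.* Fix a unit vector $e$ and write $x=te+x_\perp$. Let $a=\langle\zeta^{(1)},e\rangle$ and $b=\langle\eta^{(1)},e\rangle$. Put $\zeta_*=E_e\zeta+at$ and $\eta_*=E_e\eta+bt$. Integrating over $t$ gives the exact identities
$$
E_x[\zeta_*\eta_*t]=bE_x\zeta+aE_x\eta,\qquad E_x[\varphi(\zeta_*)t]=aE_x\Phi(\zeta_*),
$$
$$
E_x[\zeta_*\eta_*(xt-e)]=b\zeta^{(1)}+a\eta^{(1)}.
$$
Test the last identity against another unit vector. Hölder's inequality with exponents $2,4,4$ bounds the cost of replacing $\zeta_*,\eta_*$ by $\zeta,\eta$ in any of the three identities by
$$
C(1+\|\zeta\|_4+\|\eta\|_4)(\|\zeta-\zeta_*\|_2+\|\eta-\eta_*\|_2).
$$
Lemma 4(b) controls this uniformly in $e$. ∎

### B.4 The response to one neuron

Define the signal received by the muted neuron, and the sensitivity of the output to what it sends:
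$$
\xi_l=H_l^{\circ j},\qquad \eta_l=\langle V_le_j,g_l\rangle\quad(l\le M),\qquad \eta_{M+1}=v_j .
$$
By Lemmas 2 and 3, the functions $\xi_l$, $\sqrt M(\xi_l-\xi_{l-1})$ and $\sqrt M\eta_l$ are fields. Their kernels are $q_l(\rho)-\rho$, $T\kappa_{l-1}$ and $T\vartheta_l$ respectively. The function $\eta_{M+1}$ is a field that is constant in $x$.

**Lemma 6 (Linear response).** *Condition on $x_j=s$. Then, with mean squared errors at most $C(1+|s|)^4n^{-c}$,*
$$
H_l^j=s+\xi_l,\qquad \sqrt n\,(f_M-f^\circ)=\sum_{l=1}^{M+1}\eta_l\,\phi(s+\xi_{l-1}).
$$

*Proof.* The difference $d_l=H_l-H_l^\circ-se_j$ starts at zero and satisfies
$$
d_l=d_{l-1}+V_l\big[\phi^\circ(H_{l-1})-\phi^\circ(H^\circ_{l-1})+e_j\phi(H^j_{l-1})\big].
$$
The bracket has norm at most $2|d_{l-1}|+|s|+|\xi_{l-1}|$. By (6) and Gronwall's lemma, $\mathbb E|d_l^i|^4\le C(1+|s|)^4/n^2$ for every $i$. Taking $i=j$ proves the first claim.

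Let $\varrho_l=\phi^\circ(H_l)-\phi^\circ(H_l^\circ)-D_ld_l$. Then $|\varrho_l^i|\le|d_l^i|\mathbf 1\{|H_l^{\circ i}|\le|d_l^i|\}$. Split according to whether $|d_l^i|\le n^{-1/4}$. Cauchy–Schwarz and the last bound of Lemma 2 give $\mathbb E|\varrho_l|^2\le C(1+|s|)^4n^{-c}$.

Define $\bar d_0=0$ and
$$
\bar d_l=\bar d_{l-1}+V_l\big[D_{l-1}\bar d_{l-1}+e_j\phi(s+\xi_{l-1})\big].
$$
The isometry and Gronwall's lemma give $\mathbb E|d_l-\bar d_l|^2\le C(1+|s|)^4n^{-c}$. All these vectors are independent of $v$. Up to the stated error, $\sqrt n(f_M-f^\circ)$ therefore equals $\langle v,D_M\bar d_M\rangle+v_j\phi(s+\xi_M)$. Unrolling the recursion for $\bar d$ gives the claimed sum. ∎

## Appendix C: Proof of Theorem 1

In this appendix, $\mathbb E$ also averages over a uniform $j\in[n]$. Given $h$, choose parameters in this order:

1. Take $\tau^2=C\log(1/h)$, with $C$ large.
2. Let $M$ be the least power of two above $e^{2\tau^2}h^{-6}$, and let $N=n^2M$.
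3. Assume that $L\ge M$ and that the labels are $1/M$-accurate.
4. Assume that $n\ge M^C$, so that every $\nu$ below is at most $h^6$.

At the end we choose $\lambda$, $K$ and $h$, with $\lambda^{-1},K\le h^{-1}$.

### Part 1: The moments satisfy an oscillator equation

Put
$$
r_l=\xi_l^{(1)},\qquad u_l=\sum_{k=l+1}^M\eta_k^{(1)},\qquad m_l=E_x\xi_l,\qquad \Upsilon=\sum_{l=1}^{M+1}\eta_l\xi_{l-1}.
$$
Let $a=\Upsilon^{(1)}$ and $S=\Upsilon^{(2)}$.

Given $x$, the $\xi$'s and the $g$'s, the $\eta_l$ are independent centered Gaussians. Their variances are $T|g_l|_n^2/M$ for $l\le M$, and $1$ for $l=M+1$. Bessel's inequality therefore gives
$$
\mathbb E|a|^2\le C,\qquad \mathbb E|u_l-u_k|^2+\mathbb E|r_l-r_k|^2+\mathbb E|m_l-m_k|^2\le C|l-k|/M. \tag{10}
$$
Also $r_0=u_M=0$, and $r_l$ and $m_l$ have bounded fourth moments.

The $2M$ fields $\sqrt M\eta_l$ and $\sqrt M(\xi_l-\xi_{l-1})$ use disjoint sets of Gaussian weights, since the entries $V_l^{jj}$ do not contribute. The sum of two of them is thus a field whose kernel is the sum of their kernels. By Lemma 4(a) and polarization, the Gram matrix of the vectors $\eta_l^{(1)}$ and $r_l-r_{l-1}$ is $\approx$ diagonal, with entries $\alpha_l/M$ and $\beta_l/M$.

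By Lemma 5,
$$
S\approx\sum_{l\le M}\big(\eta_l^{(1)}r_{l-1}^\top+r_{l-1}\eta_l^{(1)\top}\big),\qquad
a\approx\sum_{l\le M+1}\big(m_{l-1}\eta_l^{(1)}+(E_x\eta_l)r_{l-1}\big),
$$
the first in operator norm. Consequently,
$$
S(u_l-u_{l-1})\approx-\frac{\alpha_l}Mr_{l-1},\qquad
S(r_l-r_{l-1})\approx\frac{\beta_l}Mu_l,\qquad
\langle a,u_{l-1}-u_l\rangle\approx\frac{\alpha_l}Mm_{l-1}. \tag{11}
$$

### Part 2: The moments can be estimated

For $i=0,1$, define $\mathcal P_iF=\sqrt n\,E_{x_j}[\psi_i(x_j)F]$. The population values of $\hat u_0$, $\hat a$ and $\hat S$ are $(\mathcal P_1\bar y)^{(1)}$, $(\mathcal P_0\bar y)^{(1)}$ and $(\mathcal P_0\bar y)^{(2)}$. We have $\|\psi_i\|_1\le C\tau$ and $\|\psi_i\|_\infty\le Ce^{\tau^2}$. There are three sources of error.

*The finite threshold.* Since $f^\circ$ does not depend on $x_j$, we have $\mathcal P_if^\circ=0$. For arbitrary $\xi$, the identities (2) hold up to $C\tau(|\xi|-\tau)_+$. Each $\xi_l$ is conditionally Gaussian with variance $\approx q_l(1)-1$, so $\mathbb E(|\xi_l|-\tau)_+^4\le Ce^{-c\tau^2}+\nu$. Lemma 6 and the conditional independence of the $\eta_l$ now give
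$$
\mathbb E\Big\|\mathcal P_1f_M-\sum_l\eta_l\Big\|_2^2+\mathbb E\|\mathcal P_0f_M-\Upsilon\|_2^2\le C\tau^2e^{-c\tau^2}+\nu\le Ch^6 .
$$

*The change of target.* The first two Hermite coefficients of $\mathcal P_iF$ depend only on the Hermite terms of $F$ that involve $x_j$ and at most two other coordinates. Each such term is used by at most three values of $j$. Hence
$$
\frac1n\sum_j\big(|(\mathcal P_iF)^{(1)}|^2+|(\mathcal P_iF)^{(2)}|^2\big)\le6\|\psi_i\|_2^2\|F\|_2^2 .
$$
For $F=\bar y-f_M$, Lemma 1 bounds the expectation by $Ce^{2\tau^2}/M\le Ch^6$.

*Sampling.* Condition on $B$, $v$ and the example distribution. For a fixed vector $z$, the sampling error of $\hat Sz$ has mean square at most
$$
\frac nN\|\psi_0\|_\infty^2\,E\big[y^2|(x^\circ x^{\circ\top}-I^\circ)z|^2\big]\le Ce^{2\tau^2}\frac{n^2}N(Ey^4)^{1/2}|z|^2 .
$$
The same bound without $|z|^2$ holds for $\hat u_0$ and $\hat a$.

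Define the residuals
$$
\epsilon_l^u=\hat S(u_l-u_0)+\frac1M\sum_{k\le l}\alpha_kr_{k-1},\qquad
\epsilon_l^r=\hat Sr_l-\frac1M\sum_{k\le l}\beta_ku_k .
$$
Summing (11) and combining the three estimates gives, for every $l$,
$$
\mathbb E\big[|\hat u_0-u_0|+|\hat a-a|+|\epsilon_l^u|+|\epsilon_l^r|\big]\le Ch^3. \tag{12}
$$

### Part 3: The oscillator is stable

We first show that the spectral cutoff loses little. Choose $k\le l\le k'$ in $[0,M]$ with $k'-k=hM$. Then
$$
\frac1M\sum_{k<i\le k'}\alpha_ir_{i-1}=\epsilon^u_{k'}-\epsilon^u_k-\hat S(u_{k'}-u_k).
$$
Apply $I-\Pi$ and use $\|(I-\Pi)\hat S\|_{\rm op}\le h$. By (10) and (12), the result has expected norm at most $Ch^{3/2}$. The weights $\alpha_i/M$ sum to at least $ch$, and $\mathbb E|r_{i-1}-r_l|\le C\sqrt h$ throughout the window. The same argument applies to $u_l$, using $\epsilon^r$. Thus
$$
\mathbb E\big[|(I-\Pi)r_l|+|(I-\Pi)u_l|\big]\le C\sqrt h. \tag{13}
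$$

Next, consider the energy $\beta_l|u|^2+\alpha_l|r|^2$ under step $l$ of (3). The terms of first order in $\Omega/M$ cancel because $\Omega$ is symmetric. Since $\|\Omega\|_{\rm op}\le1/h$, the energy grows by a factor at most $1+C/(hM)^2\le1+C/M$. By (7), passing to the coefficients of the next step costs another factor $1+C/M$. Every product of consecutive steps of (3) therefore has operator norm at most $C$.

Put $u_l^*=\Pi u_l-\Omega\epsilon_l^u$ and $r_l^*=\Pi r_l-\Omega\epsilon_l^r$. Since $\Omega\hat S=\Pi$ and $\Omega\Pi=\Omega$,
$$
u_l^*=u_{l-1}^*-\frac{\alpha_l}M\Omega\,(r^*_{l-1}+\Omega\epsilon^r_{l-1}),\qquad
r_l^*=r_{l-1}^*+\frac{\beta_l}M\Omega\,(u_l^*+\Omega\epsilon_l^u).
$$
This is (3) with a forcing of expected norm at most $Ch/M$ per step. Together with (12) and (13), the bound on products gives, before clipping,
$$
\mathbb E\big[|\hat u_l-u_l|+|\hat r_l-r_l|\big]\le C\sqrt h .
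$$

Now consider (4) with the exact vectors $a,u_k,u_{k'}$. By (11), it is $\approx$ a weighted average of the $m_{i-1}$ over the window. By (10), this average is within $Ch^{1/8}$ of $m_l$ in expectation. Using the estimated vectors changes (4) by at most
$$
Ch^{-1/4}\big(|\hat a|\,(|\hat u_k-u_k|+|\hat u_{k'}-u_{k'}|)+|\hat a-a|\,|u_k-u_{k'}|\big).
$$
The inequality $\min(1,t)\le\sqrt t$ and Cauchy–Schwarz give $\mathbb E\min(1,|\hat m_l-m_l|)\le Ch^{1/8}$.

Let $R_l=E_x[H_lx^\top]$ and $\bar H_l=E_xH_l$. By Lemma 6, row $j$ of $R_l$ is $\approx e_j+r_l$, and $\bar H_l^j\approx m_l$. After clipping, we obtain
$$
\mathbb E\big[|\hat R_l-R_l|_n^2+|\hat b_{l/M}-\bar H_l|_n^2\big]\le Ch^{1/16}.
$$
By Lemma 1, also $\mathbb E|\hat b_t-b_t|_n^2\le Ch^{1/16}$ for every $t$.

### Part 4: Solving for the weights

Let $P_l=E_x[\phi(H_l)x^\top]$ and $A_l=\operatorname{diag}\Phi(\bar H_l/\sigma_l)$. The recursion for $H$ gives exactly
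$$
R_l=R_{l-1}+V_lP_{l-1}.
$$

By Lemma 6, row $j$ of $P_l$ is $\approx E_x[\phi(x_j+\xi_l)x]$. The $j$th coordinate of this vector is $E_x\Phi(\xi_l)$. The others form $\varphi(\xi_l)^{(1)}$, where $\varphi(\xi)=E_{x_j}\phi(x_j+\xi)$ has derivative $\Phi$. Lemmas 5 and 4(c) therefore give $|P_l-A_lR_l|_n\approx0$. The rows of $R_l$ have bounded fourth moments, so Cauchy–Schwarz yields
$$
\mathbb E|\hat P_l-P_l|_n^2\le Ch^{1/32}.
$$

We claim that $\mathbb E|I-P_lP_l^+|_n^2\le C\lambda^c$. Define $\Psi_0=I$ and $\Psi_l=(I+V_lA_{l-1})\Psi_{l-1}$. The isometry and Gronwall's lemma give $|R_l-\Psi_l|_n\approx0$. It thus suffices to prove the claim for $A_l\Psi_l$.

Let $\mathcal G_l$ be the event that $\|V_m\|_{\rm op}\le3\sqrt{T/M}$ for all $m\le l$. Its complement has probability at most $Me^{-n/2}$. On $\mathcal G_l$,
$$
\Psi_l^{-1}=\Psi_{l-1}^{-1}\big(I-V_lA_{l-1}+O(1/M)\big),
$$
with the remainder bounded in operator norm. The event is invariant under $V_l\mapsto-V_l$, so the term linear in $V_l$ has conditional mean zero. It follows that
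$$
\mathbb E\big[\mathbf 1_{\mathcal G_l}|\Psi_l^{-1}|_n^2\big]\le(1+C/M)^l\le C .
$$
The expected fraction of singular values of $\Psi_l$ below $\theta$ is therefore at most $C\theta^2+\nu$.

Also $\bar H_l^j\approx m_l$, and $m_l$ is conditionally Gaussian with variance $\approx q_l(0)\le C$. Gaussian tail bounds give $\mathbb P(A_l^{jj}<\theta)\le C\theta^c+\nu$. The fraction of singular values of $A_l\Psi_l$ below $\theta^2$ is at most the sum of these two fractions. Take $\theta=\lambda^{1/4}$. Each remaining singular value $s$ contributes $(\lambda^2/(s^2+\lambda^2))^2\le\lambda^2$, which proves the claim.

Let $B^*_t$ be (5) computed with the exact $R_l$ and $P_l$. Then
$$
B_t^*-B_{\lfloor tK\rfloor/K}=\sum_{k\le tK}\ \sum_{l_{k-1}<l\le l_k}V_l\,(P_{l-1}P^+_{l_{k-1}}-I)
$$
is a sum of martingale differences. Bessel's inequality and Lemma 1 give $\mathbb E|P_{l-1}-P_{l_{k-1}}|_n^2\le C/K$ within each block. By the isometry,
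$$
\mathbb E|B_t^*-B_t|_n^2\le C\big(\lambda^c+K^{-1}\lambda^{-2}\big).
$$

It remains to insert the estimates. Since $R_l=E_x\nabla H_l$, Lemma 3 and convexity give $\mathbb E\|R_l\|_{S_4}^4\le Cn$. Write $\Delta R$ for an increment in (5). The error in the corresponding summand is
$$
(\Delta\hat R-\Delta R)\hat P^++\Delta R\,(\hat P^+-P^+).
$$
By the matrix inequalities of Appendix A, its mean squared $|\cdot|_n$ norm is at most $C\lambda^{-3}h^{1/64}$. Altogether,
$$
\mathbb E|\hat B_t-B_t|_n^2\le C\big(\lambda^c+K^{-1}\lambda^{-2}+K^2\lambda^{-3}h^{1/64}\big).
$$

Choose $\lambda$, then $K$, then $h$, so that this bound and the bound for $\hat b$ are each at most $\gamma/2$. Then $\lambda^{-1},K,h^{-1},M\le\gamma^{-C}$. The running time is dominated by forming the $n$ matrices $\hat S$, which costs $O(Nn^3)=O(n^5M)$. ∎

## Appendix D: Proof of Theorem 2

### Part 1: A circuit of logarithmic depth

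Write $\tilde F=F-E_xF$, and $\tilde\phi(Z)=\phi(Z)-E_x\phi(Z)$. By the stochastic Fubini theorem,
$$
X_t=x+b_t+\int_0^tdB_u\,\tilde\phi(X_u).
$$
For $t<1$, let $t_s=2^{-s}\lfloor2^st\rfloor$. For a path $F$, define $\Delta_0F(t)=F_0$, and $\Delta_sF(t)=F_{t_s}-F_{t_{s-1}}$ for $s\ge1$. For $k=0,\dots,p$, set
$$
Z_t^k=x+b_t+\int_0^tdB_u\sum_{s=0}^{k-1}\Delta_s\tilde\phi(Z^{k-1-s})(u). \tag{14}
$$
Finer time scales thus use earlier, less accurate iterates.

**Lemma 7 (Multilevel approximation).** *If $n\ge C^p$, then $\mathbb E|Z_1^p-X_1|_n^2\le C2^{-p/12}$.*

*Proof.* Put $d^k=Z^k-X$ and $\Gamma^k=\phi(Z^k)-\phi(X)$. Then $d^k=\int dB\,U^k$, where $U^0=-\tilde\phi(X)$ and, for $k\ge1$,
$$
U_t^k=\sum_{s<k}\Delta_s\tilde\Gamma^{k-1-s}(t)+\tilde\phi(X_{t_{k-1}})-\tilde\phi(X_t).
$$
Write $[U]=(\mathbb E|U|_n^4)^{1/4}$. Centering at most doubles this norm. For $a\ge1$ to be chosen, let $\epsilon_k=\sup_te^{-at}[U^k_t]$. By (6), for $u\le t$ and each coordinate $i$,
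$$
(\mathbb E|d_t^{k,i}-d_u^{k,i}|^4)^{1/4}\le Ce^{at}\min(a^{-1/2},\sqrt{t-u})\,\epsilon_k. \tag{15}
$$
In particular, $[\Delta_s\Gamma^k(t)]\le Ce^{at}a^{-1/2}\epsilon_k$ for every $s$.

We also need a bound that decays in $s$. For real $y,z,d$, the mixed difference
$$
\phi(y+z+d)-\phi(y+z)-\phi(y+d)+\phi(y)
$$
has modulus at most $\min(|z|,|d|)$, and it vanishes when $|y|\ge|z|+|d|$. It is therefore bounded by $|d|\min(1,2|z|/|y|)$. With $u=t_{s-1}$ and $u'=t_s$, this gives
$$
|\Delta_s\Gamma^{k,i}(t)|\le|d_{u'}^{k,i}-d_u^{k,i}|+|d_u^{k,i}|\,\omega_i,\qquad
\omega_i=\min\Big(1,\frac{2|X^i_{u'}-X^i_u|}{|X_u^i|}\Big).
$$
For $r=2^{-s/3}$,
$$
\frac1n\sum_i\omega_i^4\le\frac1n\#\{i:|X_u^i|\le r\}+4r^{-2}|X_{u'}-X_u|_n^2 .
$$
Apply Lemmas 1 and 2 with comparison depth $2^pn$. They show that the right side is at most $C2^{-s/3}$, outside an event of probability $C^pn^{-c}$. On that event we use $\mathbb E|d_u^{k,i}|^8\le C^p$, which follows from (6) by induction on $k$. Cauchy–Schwarz over coordinates and (15) now give
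$$
[\Delta_s\Gamma^k(t)]\le Ce^{at}2^{-s/12}\epsilon_k+C^pn^{-c}.
$$

Combining the two bounds, with $C$ independent of $a$,
$$
\epsilon_k\le C2^{-k/2}+C\sum_{s<k}\min(a^{-1/2},2^{-s/12})\,\epsilon_{k-1-s}+C^pn^{-c}.
$$
Let $\theta=2^{-1/24}$. By dominated convergence, a sufficiently large constant $a$ makes
$$
C\sum_{s\ge0}\min(a^{-1/2},\theta^{2s})\,\theta^{-1-s}\le\tfrac12 .
$$
The assumption on $n$ makes the last term of the recursion at most $2^{-p}$. Induction gives $\epsilon_k\le C\theta^k$, and (15) concludes. ∎

### Part 2: The circuit tolerates estimated weights

We write $\Lambda$ for any quantity bounded by $C^p$. Only times in the grid $2^{-p}\mathbb Z\cap[0,1]$ are needed in (14). Stack the corresponding vectors $Z_t^k$ into a vector with at most $\Lambda$ blocks. Then (14) reads
$$
\mathbf Z=\mathbf Ex+\mathbf b+\mathbf B\,\tilde\phi(\mathbf Z),
$$
where $\mathbf E$ stacks identity matrices. A block at level $k$ depends on level $k-1-s$ through at most $4\cdot2^s$ matrices of the form $\pm B_t$.

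Let $\mathcal G$ be the event that $\|B_t\|_{\rm op}\le3\sqrt T$ at all grid times. Its complement has probability at most $\Lambda e^{-n/2}$. We write $\mathbb E_{\mathcal G}$ for expectation restricted to $\mathcal G$.

Run Theorem 1 with accuracy $\gamma$. Project each $\hat B_t$ onto the operator-norm ball of radius $3\sqrt T$, which does not increase the error on $\mathcal G$. Build $\hat{\mathbf B}$ and $\hat{\mathbf b}$ from the estimates, and put $\boldsymbol\Delta=\hat{\mathbf B}-\mathbf B$. Then
$$
\mathbb E_{\mathcal G}\big[|\boldsymbol\Delta|_n^2+|\hat{\mathbf b}-\mathbf b|_n^2+\tfrac1n\|\boldsymbol\Delta\|_{S_4}^4\big]\le\Lambda\gamma .
$$

We use the following *stability bound*. Suppose that $\mathbf F=\mathbf G+\hat{\mathbf B}\mathbf W$, and that each block of $\mathbf W$ has norm at most that of the same block of $\mathbf F$. The norm may be Euclidean or $L^2$ in $x$. The largest block norm $a_k$ of $\mathbf F$ at level $k$ satisfies
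$$
a_k\le\|\mathbf G\|+C\sum_{s<k}2^sa_{k-1-s},
$$
so $\|\mathbf F\|\le\Lambda\|\mathbf G\|$. In particular, $\|(I-\hat{\mathbf B}\mathbf D)^{-1}\|_{\rm op}\le\Lambda$ for every diagonal $0\preceq\mathbf D\preceq I$. On $\mathcal G$, both statements also hold for $\mathbf B$.

Replace the ReLU by $\phi_\mu(z)=\mu\log(1+e^{z/\mu})$, where $0<\mu<1$. This function satisfies $|\phi_\mu-\phi|\le\mu$, $0\le\phi_\mu'\le1$ and $|\phi_\mu''|\le1/\mu$. From now on, $\mathbf Z$ denotes the circuit with this activation.

Let $\mathbf v$ equal $v$ in the block of $Z_1^p$ and zero elsewhere, and put $f_*=n^{-1/2}\langle\mathbf v,\phi_\mu(\mathbf Z)\rangle$. The stability bound, Lemmas 1 and 7, and the independence of $v$ give
$$
\mathbb E_{\mathcal G}\|f-f_*\|_2^2\le C(1/L+2^{-p/12})+\Lambda\mu^2. \tag{16}
$$

The learner uses the circuit
$$
\hat{\mathbf Z}=\mathbf Ex+\hat{\mathbf b}+\hat{\mathbf B}\,(\phi_\mu(\hat{\mathbf Z})-\hat{\mathbf m}).
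$$
It computes $\hat{\mathbf m}$ level by level, each time averaging $\phi_\mu(\hat{\mathbf Z})$ over $\lceil1/\gamma\rceil$ fresh Gaussian inputs.

The learner's circuit is $\Lambda$-Lipschitz in $x$, and so is $\mathbf Z$ on $\mathcal G$. By the Poincaré inequality, their activations have covariance at most $\Lambda I$. Thus
$$
\mathbb E|\hat{\mathbf m}-E_x\phi_\mu(\hat{\mathbf Z})|_n^2\le\Lambda\gamma,\qquad
\mathbb E_{\mathcal G}|\boldsymbol\Delta\tilde\phi_\mu(\mathbf Z)|_n^2\le\Lambda\gamma .
$$
Subtracting the two circuit equations and applying the stability bound yields
$$
\mathbb E_{\mathcal G}|\hat{\mathbf Z}-\mathbf Z|_n^2\le\Lambda\gamma. \tag{17}
$$

### Part 3: A good readout exists

The error in (17) may be correlated with $v$, so the original readout need not work for the estimated circuit. We correct it by matching gradients. Throughout this part we work on $\mathcal G$.

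Let $\mathbf D=\operatorname{diag}\phi_\mu'(\mathbf Z)$. Backpropagation gives $\sqrt n\,\nabla f_*=\mathbf E^\top\mathbf h$, where
$$
\mathbf h=\mathbf D\mathbf g,\qquad \mathbf g=\mathbf v+\mathbf B^\top\mathbf h .
$$
Given $B$ and $x$, the coordinates of $\mathbf g$ are centered Gaussians of variance at most $\Lambda$. Hence $\mathbb E_{\mathcal G}\sum_i\mathbf g_i^4\le\Lambda n$. Differentiating gives
$$
\nabla\mathbf h=(I-\mathbf D\mathbf B^\top)^{-1}\operatorname{diag}\big(\phi_\mu''(\mathbf Z)\odot\mathbf g\big)\nabla\mathbf Z,
$$
so $\mathbb E_{\mathcal G}\|\nabla\mathbf h\|_{S_4}^4\le\Lambda\mu^{-4}n$. Since $\boldsymbol\Delta$ does not depend on $x$, the Poincaré and Schatten inequalities give
$$
\mathbb E_{\mathcal G}|\boldsymbol\Delta^\top(\mathbf h-E_x\mathbf h)|_n^2\le\Lambda\mu^{-2}\sqrt\gamma. \tag{18}
$$

Give the learner's circuit the readout $\mathbf a=\mathbf v-\boldsymbol\Delta^\top E_x\mathbf h$. Let $\hat{\mathbf D}$ and $\hat{\mathbf h}$ be its backpropagation quantities. Subtracting the two backward recursions gives the exact identity
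$$
\hat{\mathbf h}-\mathbf h=(I-\hat{\mathbf D}\hat{\mathbf B}^\top)^{-1}\big[(\hat{\mathbf D}-\mathbf D)\mathbf g+\hat{\mathbf D}\boldsymbol\Delta^\top(\mathbf h-E_x\mathbf h)\big].
$$
We have $\sum_i(\hat{\mathbf D}-\mathbf D)_{ii}^4\le\mu^{-2}|\hat{\mathbf Z}-\mathbf Z|^2$. Cauchy–Schwarz, (17) and (18) therefore give $\mathbb E_{\mathcal G}|\hat{\mathbf h}-\mathbf h|_n^2\le\Lambda\mu^{-2}\sqrt\gamma$.

Define the feature vector
$$
\Xi(x)=\big(1,\ n^{-1/2}(\phi_\mu(\hat{\mathbf Z})-\hat{\mathbf m})\big).
$$
Let $w_*=(a_0,\mathbf a)$, with $a_0$ chosen so that $\langle w_*,\Xi\rangle$ and $f_*$ have the same mean. One more application of the Poincaré inequality gives
$$
\mathbb E_{\mathcal G}\|f_*-\langle w_*,\Xi\rangle\|_2^2\le\Lambda\mu^{-2}\sqrt\gamma. \tag{19}
$$
The Lipschitz bound on the circuit gives $\mathbb E|\Xi|^4\le\Lambda$. The moment bound on $\mathbf g$ and Cauchy–Schwarz give $\mathbb E_{\mathcal G}|w_*|\le\Lambda\sqrt n$.

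### Part 4: Fitting the readout

Let $\varepsilon_1=c\varepsilon^4$. Choose $p=O(\log(1/\varepsilon))$, then $\mu$, then $\gamma$, so that (16) and (19) are at most $\varepsilon_1$. Then $\Lambda,\mu^{-1},\gamma^{-1}\le\varepsilon^{-C}$. The assumptions on $n$, $L$ and the labels cover all earlier requirements.

Put $R=\Lambda\sqrt n/\varepsilon_1$. With probability at least $1-2\varepsilon_1$, the event $\mathcal G$ holds and $|w_*|\le R$.

Let $\hat w$ minimize the squared loss of $\langle w,\Xi\rangle$ over $|w|\le R$, to accuracy $\varepsilon_1$, on $N'$ fresh examples. The empirical means of $\Xi\Xi^\top$ and $y\Xi$ have expected errors at most $\Lambda/\sqrt{N'}$. After dropping the term $y^2$, the expected uniform deviation of the loss on the ball is thus at most $\Lambda R^2/\sqrt{N'}$. This is at most $\varepsilon_1$ for some $N'\le n^2\varepsilon^{-C}$.

Comparing $\hat w$ with $w_*$, and using the accuracy of the labels, gives
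$$
\mathbb E\min\big(1,|\langle\hat w,\Xi(x)\rangle-f(x)|\big)\le C\sqrt{\varepsilon_1}.
$$
Let $\hat f$ be $\langle\hat w,\Xi\rangle$ clipped at $\varepsilon_1^{-1/8}$. Since $\mathbb Ef^4\le C$, the clipping bound gives $\mathbb E\|\hat f-f\|_2^2\le C\varepsilon_1^{1/4}\le\varepsilon$. The circuit has at most $\Lambda n^2$ parameters, and the regression takes time $n^4\varepsilon^{-C}$. ∎

## Appendix E: Proof of Theorem 3

Suppose that $\hat f$ is computed from $N$ examples and that $\mathbb E\|\hat f-f\|_2^2\le\varepsilon$. Let $\check f$ be $\hat f$ clipped at $\varepsilon^{-1/2}$. Comparing it with the clipped version of $f$ gives
$$
\check f^4\le8f^4+32\varepsilon^{-1}(\hat f-f)^2,\qquad \mathbb E\|\check f-f\|_2^2\le C\varepsilon .
$$
Synthetic examples $(x,\check f(x))$ therefore have $C\varepsilon$-accurate labels.

Apply Theorem 1 to these examples, with $\gamma=\varepsilon^c$ for a sufficiently small $c$. The resulting $\hat B$ depends only on the original $N$ examples and on independent randomness.

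Let $k=\lfloor T/(8\gamma)\rfloor$. The increments of $B$ over $k$ equal intervals consist of $kn^2$ independent Gaussian entries of variance $T/(nk)$. The increments of $\hat B$ estimate them with average squared error at most $4\gamma/n$, which is at most half of this variance.

Estimating a Gaussian variable of variance $s^2$ with mean squared error $D$ requires mutual information at least $\frac12\log(s^2/D)$. For independent variables, the bound adds, with $D$ the average error. Hence
$$
I(B;\text{examples})\ge\tfrac12kn^2\log2 .
$$
On the other hand, the noise is standard Gaussian, and Gaussians maximize entropy for a given variance. Thus
$$
I(B,v;\text{examples})\le\tfrac N2\log(1+\mathbb Ef^2)\le CN .
$$
It follows that $N\ge c\,n^2\varepsilon^{-c}$. ∎

## Appendix F: Proof of Proposition 1

Let $w_p$ be the expected squared norm of the Hermite component of $f$ of degree $p$. By Lemma 2 with $M=L$,
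$$
\sum_pw_p\rho^p=\mathbb Ef(x)f(x')=\kappa_L(\rho)+O(n^{-c}),
$$
uniformly in $\rho\in[0,1]$ and in $L$. Both power series have nonnegative coefficients with bounded sum. By compactness, the differences between their first $k+1$ coefficients tend to zero as $n\to\infty$, uniformly in $L$. So does the difference between their sums. It therefore suffices to bound the tail of the coefficients of $\kappa_L$.

By homogeneity, $\kappa_L(\rho)=q_L(1)\,\kappa_0(q_L(\rho)/q_L(1))$. The function $2\kappa_0$ is the generating function of an integer random variable $J$. Since $\kappa_0''(\rho)=1/(2\pi\sqrt{1-\rho^2})$, its even coefficients have order $p^{-5/2}$. Thus $\mathbb P(J\ge m)\ge cm^{-3/2}$.

By induction, $q_L$ has nonnegative coefficients and linear coefficient at least $1$. So $q_L(\rho)/q_L(1)$ generates a variable that is positive with probability at least $e^{-T/2}$.

The composition generates the sum of $J$ independent copies of this variable. Given $J\ge Ck$, that sum exceeds $k$ with probability at least $1/2$. The coefficients of $\kappa_L$ beyond degree $k$ therefore sum to at least $ck^{-3/2}$. ∎
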